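\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Sh}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hf}{\frac12}
\newcommand{\LN}{\mathrm{LN}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Unbounded Optimal Solutions of Pre-LN Transformers by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pre-LN Transformers can develop very large hidden states. The main theorem of Kan et al.\ states that their training problem admits optimal solutions of arbitrarily large magnitude, and is derived from a discrete Hamilton-Jacobi-Bellman equation. We prove it with one substitution: translate the hidden state at one sublayer and translate it back at a later one. By a known symmetry of layer normalization, this changes only two bias vectors. The argument works for every loss and data distribution. It covers the non-parametric problem at every depth and the problem over network weights at every depth of at least two. We also give an example showing that the statement over network weights can fail in the cases we exclude.
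\end{abstract}

\section{Introduction}

The position of layer normalization (LN) \cite{ba} in a Transformer block affects the size of the hidden states. Pre-LN \cite{xiong} normalizes what each module reads, and trained models of this type show very large activations \cite{sun}. Peri-LN \cite{kim} also normalizes what each module writes.

Kan et al.\ \cite{kan} study this difference as a problem of optimal control. Their main result \cite[Theorem~2]{kan} is that optimal solutions of the Pre-LN training problem are unbounded in magnitude. They reduce a mean-field problem to pointwise control problems, prove a Bellman equation, and use convex duality to obtain a discrete Hamilton-Jacobi-Bellman (HJB) equation. They then argue from the degeneracy of its Hamiltonian. We know of no other proof in the literature.

We construct the large solutions directly. The loss depends only on the end of the hidden trajectory, so a detour in the middle costs nothing. A Pre-LN network can make such a detour along the all-ones direction, which LN ignores. This invariance is not ours: Jiang et al.\ \cite{jiang} use it to speed up Transformers, and Shen et al.\ \cite{shen} record the resulting symmetry of the biases in work on parameter extraction. Appendix~\ref{app:related} discusses these and other sources.

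The paper makes two contributions.
\begin{itemize}
\item We derive the unboundedness theorem from one change of variables (Theorem~\ref{thm:main}). The proof needs no value function, convexity, differentiability, or cited result.
\item We show that the architectural hypotheses of the proof cannot be removed (Proposition~\ref{prop:sharp}). The main proof does not depend on this example.
\end{itemize}

\section{Background and Setup}

We use the architecture of \cite{kan}.

\paragraph{Notation}
Hidden states are $d\times n$ matrices with one column per token. We write $\one_d$ for the all-ones vector, $\E=\one_d\one_n^\top$ for the all-ones matrix, and $\|\cdot\|_F$ for the Frobenius norm.

\paragraph{Transformers}
A network of $D$ blocks has $2D$ sublayers and maps $\X_0$ to $\X_D$ by
\begin{equation}\label{eq:dyn}
\X_{i+\hf}=\X_i+f_i(\X_i),\qquad i=0,\tfrac12,\dots,D-\tfrac12 .
\end{equation}
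Each velocity $f_i$ is built from a module $F_i$ with its own weights. For integer $i$, the module is self-attention with $H$ heads of dimension $k$:
\[
F_i(\Z)=\sum_{h=1}^H\W^h\V^h\Z\,
\mathrm{softmax}\!\left(\frac{(\mathbf K^h\Z)^\top\mathbf Q^h\Z}{\sqrt k}\right).
\]
Here $\mathbf Q^h,\mathbf K^h,\V^h\in\R^{k\times d}$, $\W^h\in\R^{d\times k}$, and the softmax acts on columns. For the other $i$, it is a feedforward network of width $m$:
\[
F_i(\Z)=\W^{(2)}\phi\bigl(\W^{(1)}\Z+\mathbf b^{(1)}\one_n^\top\bigr)+\mathbf b^{(2)}\one_n^\top .
\]
An \emph{output bias} is a trainable vector added to every column of the output, such as $\mathbf b^{(2)}$. We display the usual feedforward biases, whereas \cite[Appendix~J]{kan} absorbs bias terms into the weight matrices. Attention modules may also have an output bias, as in GPT-2, but we do not require one.

\paragraph{Layer Normalization}
Let $\mu$ and $\sigma$ be the mean and standard deviation of the entries of a column $\x$. With trainable $\bg,\bb\in\R^d$,
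\[
\LN(\x)=\bg\odot\hat\x+\bb,\qquad \hat\x=(\x-\mu\one_d)/\sigma .
\]
Adding a constant to all entries changes neither $\x-\mu\one_d$ nor $\sigma$. Hence
\begin{equation}\label{eq:shift}
\LN(\X+c\E)=\LN(\X)\qquad\text{for all }c\in\R .
\end{equation}
RMSNorm \cite{rms} is the variant $\x\mapsto\bg\odot\sqrt d\,\x/\|\x\|_2$.\footnote{As in \cite{kan}, we omit the small constant in the denominators. Weights are admissible if almost no input causes a division by zero, and we disregard the exceptional inputs. Theorems~\ref{thm:main} and~\ref{thm:peri} have the same proofs when the constant is present.}

\paragraph{Pre-LN and Peri-LN}
Pre-LN sets $f_i=F_i\circ\LN_i^{\rm in}$. Peri-LN sets $f_i=\LN_i^{\rm out}\circ F_i\circ\LN_i^{\rm in}$.

\section{Forward Stability of Transformers}

\subsection{Training Formulations}

Fix a distribution of pairs $(\X_0,\mathbf y)$ and a measurable loss $G$ that is bounded below. Training minimizes
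\[
J(f)=\mathbb E\,G(\X_D,\mathbf y)
\]
over admissible controls $f=(f_i)_i$, subject to \eqref{eq:dyn}. Two admissible classes occur in the Pre-LN analysis of \cite{kan}.
\begin{itemize}
\item[(P)] \emph{Parametric.} Each $f_i$ is a Pre-LN sublayer with arbitrary weights. Their theorem is stated for this class.
\item[(N)] \emph{Non-parametric.} Each $f_i$ is an arbitrary measurable map. Their Bellman equation and Hamiltonian use this relaxation, in which velocities are unconstrained. It is the same problem for LN and for RMSNorm.
\end{itemize}

\subsection{Unbounded Solutions under Pre-LN}

We treat both classes at once.

\begin{theorem}[Unbounded Optimal Solutions]\label{thm:main}
Consider (N) with $D\ge1$, or (P) with at least two sublayers having an output bias, which is automatic for $D\ge2$. For every admissible $f$ there are admissible controls $f^c$, $c\in\R$, with $J(f^c)=J(f)$, whose trajectories $\X_i^c$ satisfy
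\begin{equation}\label{eq:blow}
\max_i\|f_i^c(\X_i^c)\|_F\to\infty,\qquad \max_i\|\X_i^c\|_F\to\infty
\end{equation}
as $|c|\to\infty$, for every input. In particular, if an optimal solution exists, there are optimal solutions of arbitrarily large magnitude.
\end{theorem}

The last sentence is \cite[Theorem~2]{kan} in the sense explained there, which takes the existence of an optimum for granted. If the infimum is not attained, Theorem~\ref{thm:main} still applies to each term of a minimizing sequence.

Appendix~\ref{app:main} contains the proof. For (P), it amounts to adding $c\one_d$ to one output bias and subtracting $c\one_d$ from a later one. By \eqref{eq:shift}, every module receives the same input as before. The states between the two sublayers move by $c\E$, and $\X_D$ stays where it was.

\subsection{Necessity of the Hypotheses}

The statement in \cite{kan} has no condition on depth or biases, and a footnote there extends the theory to RMSNorm. For (N), Theorem~\ref{thm:main} has this generality. For (P), the unrestricted statement is false.

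\begin{proposition}[Bounded Optimal Solutions]\label{prop:sharp}
Let $D\ge1$, $n=H=k=m=1$, $\phi=\tanh$, and $G(\X,\mathbf y)=\|\X\|_F^2$. Consider (P) for either of the following architectures:
\begin{itemize}
\item[(a)] LN, $d=2$, and at most one sublayer with an output bias;
\item[(b)] RMSNorm, $d=1$, and any number of output biases.
\end{itemize}
There is a finite data set on which the minimum of $J$ is attained and every optimal solution satisfies $\sup_{i,\x}\|f_i(\x)\|_2\le4^{D+1}\sqrt d$.
\end{proposition}

Case (a) includes a single block whose attention has no output bias. Thus two output biases are exactly what (P) needs for the theorem to hold for all dimensions, activations, losses, and data. The proof, in Appendix~\ref{app:sharp}, forces the network to perform a binary search on its input. Remarks~\ref{rem:attn} and~\ref{rem:head} give common situations in which the excluded architectures do have unbounded solutions.

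\subsection{Bounded Growth under Peri-LN}

For comparison, we include the Peri-LN estimates of \cite[Theorems~4 and~5]{kan}. Their proof is already elementary. Appendix~\ref{app:peri} condenses it, and we claim nothing new here.

\begin{theorem}[Kan et al.]\label{thm:peri}
In a Peri-LN network, let $\gamma_{\max}$ and $\beta_{\max}$ bound $\|\bg\|_\infty$ and $\|\bb\|_\infty$ over all output normalizations. Set
\[
R=\|\X_0\|_F+2D\sqrt{nd}\,(\gamma_{\max}+\beta_{\max}).
\]
The entries of $\X_D$ have mean absolute value at most $R/\sqrt{nd}$ and sample variance at most $R^2/(nd-1)$. Each entry has variance at most $\mathbb E[R^2]$ over the data.
\end{theorem}

\section{Discussion}

The unboundedness of optimal Pre-LN solutions follows from a symmetry. It does not follow merely from the availability of large velocities, since these are also available in Proposition~\ref{prop:sharp}. The explicit construction also supplies a step that the HJB argument leaves open. The Hamiltonian $\sup_{\V}\langle\mathbf P,\V\rangle$ is infinite only for $\mathbf P\ne0$, whereas the first-order condition at an unconstrained optimum gives $\mathbf P=0$.

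The proof also shows the limits of the theorem. It concerns the objective without weight decay, and it does not say which solution an optimizer finds. In (P), the translation changes magnitudes but not variances. Finally, the vector $\bb$ of $\LN_i^{\rm out}$ is itself an output bias, so the same proof applies to Peri-LN when these vectors are unconstrained. The contrast between Theorems~\ref{thm:main} and~\ref{thm:peri} therefore relies on keeping the output normalization parameters bounded.

\onecolumn
\appendices

\section{Related Work}\label{app:related}

The HJB argument of \cite[Appendices~E and~F]{kan} has a continuous-time predecessor in \cite{kanoc}. Both papers remark that a terminal cost leaves the intermediate path free, an observation also made for continuous normalizing flows \cite{finlay,onken}. Our substitution makes this remark explicit.

The re-centering invariance of LN goes back to \cite{ba}. Jiang et al.\ \cite{jiang} observe that the mean of the Pre-LN residual stream is redundant, and use this to replace LN by RMSNorm. Lanzillotta and Hofmann \cite[Proposition~34]{oceans} describe affine families of equivalent weights around an LN layer. Moving along a symmetry to obtain minimizers with extreme properties is the method of Dinh et al.\ \cite{dinh}, who apply it to sharpness.

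The closest work is that of Shen et al.\ \cite[Proposition~2.1(5)]{shen}. For parallel-residual Transformers, they show that shifting the layer biases by $\alpha_\ell\one_d$ with $\sum_\ell\alpha_\ell=0$ preserves the terminal state. They use this to count identifiable parameters. In case (P), our substitution is this same symmetry for sequential blocks. What we add is its use in place of the HJB argument, one formula for both (P) and (N), and the converse in Proposition~\ref{prop:sharp}.

\section{Pre-LN Training Has Unbounded Optimal Solutions}\label{app:main}

Given an admissible $f$, Theorem~\ref{thm:main} asks for admissible controls $f^c$ that have the same loss and satisfy \eqref{eq:blow}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose sublayers $p<q$, both with an output bias in case (P). Let $\Sh_i=c\E$ for $p<i\le q$ and $\Sh_i=0$ otherwise, so that $\Sh_0=\Sh_D=0$. Define
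\[
f_i^c(\X)=f_i(\X-\Sh_i)+\Sh_{i+\hf}-\Sh_i .
\]
This control is admissible in (N). In (P), equation \eqref{eq:shift} gives $f_i(\X-\Sh_i)=f_i(\X)$. So $f^c$ is the network $f$ with $c\one_d$ added to the output bias at $p$ and subtracted from the one at $q$, and is again admissible. Since
\[
(\X_i+\Sh_i)+f_i^c(\X_i+\Sh_i)=\X_{i+\hf}+\Sh_{i+\hf},
\]
the new trajectory is $\X_i^c=\X_i+\Sh_i$. Thus $\X_D^c=\X_D$ and $J(f^c)=J(f)$, while $f_p^c(\X_p^c)=f_p(\X_p)+c\E$ and $\X_q^c=\X_q+c\E$ tend to infinity in norm.
\end{proof}

In (N), any nonzero matrix can replace $\E$, and the controls may also depend on $\mathbf y$, as they do in the pointwise problems of \cite{kan}. The following extensions of case (P) are not needed for the theorem.

\begin{remark}[Attention without an output bias]\label{rem:attn}
An attention sublayer can serve as $p$ or $q$ whenever $\one_d=\sum_h\W^h\mathbf a^h$ for some $\mathbf a^h\in\R^k$. This holds if $[\W^1\cdots\W^H]$ has rank $d$. Indeed, reset its LN parameters $(\bg,\bb)$ to $(\one_d,\one_d)$, so that a normalized token becomes $\mathbf z=\hat\x+\one_d$ and $\one_d^\top\mathbf z=d$. The matrix $\mathbf B=\mathrm{diag}(\bg)+(\bb-\bg)\one_d^\top/d$ sends $\mathbf z$ to the old normalized token. Replace $\mathbf Q^h,\mathbf K^h,\V^h$ by $\mathbf Q^h\mathbf B$, $\mathbf K^h\mathbf B$, $\V^h\mathbf B\pm c\,\mathbf a^h\one_d^\top/d$. The softmax matrices are unchanged and their columns sum to one, so the output changes by $\pm c\E$.
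\end{remark}

\begin{remark}[Using the output head]\label{rem:head}
Suppose the head applied to $\X_D$ begins with a token-wise map $\x\mapsto\mathbf A\x+\mathbf a$ that is trained with the network. Add any $\mathbf b\in\R^d$ to the last feedforward output bias and subtract $\mathbf A\mathbf b$ from $\mathbf a$. The predictions are unchanged, for every $D\ge1$ and for both LN and RMSNorm. If the head begins with LN instead, $\mathbf b=c\one_d$ needs no correction. In both cases $\X_D$ itself becomes arbitrarily large.
\end{remark}

\section{Training Problems with Only Bounded Optimal Solutions}\label{app:sharp}

For each architecture in Proposition~\ref{prop:sharp}, we give data that can be fitted exactly, but only with velocities of norm at most $4^{D+1}\sqrt d$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $\e=(1,-1)^\top$ in case (a) and $\e=1$ in case (b), and let $u(\x)=\e^\top\x/d$. In both cases the normalized vector, before gain and bias, is $\sign(u(\x))\,\e$. Hence each $f_i$ takes a value $\bv_i^+$ where $u>0$ and a value $\bv_i^-$ where $u<0$. Let $N=2D$. The inputs are $\X_0=t\e$, with $t$ uniform on the $2^N$ odd integers in $(-2^N,2^N)$.

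\textbf{Step 1 (the minimum is zero).} Every sublayer can realize $\x\mapsto-a\sign(u(\x))\,\e$ with unit gains and zero biases. For attention, the softmax equals $1$, and we take $\V^1=\e^\top/d$ and $\W^1=-a\e$. For the feedforward module, take $\W^{(1)}=\e^\top/d$ and $\W^{(2)}=-a\e/\tanh 1$. Use $a=2^{N-1},\dots,2,1$ in turn. For even $a$, the map $t\mapsto t-a\sign t$ sends odd integers in $(-2a,2a)$ to odd integers in $(-a,a)$. For $a=1$, it sends $\pm1$ to $0$. So no division by zero occurs, and $\X_D=0$ for every input.

\textbf{Step 2 (every sign pattern occurs).} Take any optimal solution. It has $\X_D=0$ for every input, so
\begin{equation}\label{eq:sum}
\X_0=-\sum_i\bv_i^{s_i},\qquad s_i=\sign u(\X_i).
\end{equation}
The pattern $(s_i)\in\{+,-\}^N$ therefore determines the input. There are $2^N$ inputs, so each pattern occurs exactly once.

\textbf{Step 3 (the coordinate $u$ is bounded).} Fix an input $\X_0$ and a sublayer $i$. Let $\X_0'$ be the input whose pattern differs only at $i$. The two trajectories receive the same updates before sublayer $i$, so $\X_i-\X_i'=\X_0-\X_0'$. Since $u(\X_i)$ and $u(\X_i')$ have opposite signs,
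\[
|u(\X_i)|\le|u(\X_0)-u(\X_0')|\le2^{N+1}.
\]
Subtracting the two instances of \eqref{eq:sum} also shows that $\bv_i^+-\bv_i^-$ is a nonzero multiple of $\e$.

\textbf{Step 4 (all states are multiples of $\e$).} This is trivial in case (b). In case (a), both values of a sublayer without an output bias are multiples of its single output column, $\W^1$ or $\W^{(2)}$. By Step 3, that column is a multiple of $\e$. At most one sublayer remains, and \eqref{eq:sum} shows that its values are multiples of $\e$ too.

It follows that $\|\X_i\|_F\le2^{N+1}\sqrt d$ for every input and every $i\le D$. By Step 2, each $\bv_i^\pm$ is the difference of two consecutive states on some trajectory. Hence $\|\bv_i^\pm\|_2\le2^{N+2}\sqrt d=4^{D+1}\sqrt d$.
\end{proof}

\section{Moment Bounds for Peri-LN Transformers}\label{app:peri}

All three bounds of Theorem~\ref{thm:peri} follow from $\|\X_D\|_F\le R$, as in \cite[Appendix~I]{kan}.

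\begin{proof}[Proof of Theorem~\ref{thm:peri}]
Since $\|\hat\x\|_2\le\sqrt d$, every column of every velocity has norm at most $\sqrt d\,(\gamma_{\max}+\beta_{\max})$. Summing the $2D$ updates in \eqref{eq:dyn} gives $\|\X_D\|_F\le R$. The bound on the mean absolute value follows from the Cauchy-Schwarz inequality. Centering does not increase a sum of squares, which gives the bound on the sample variance. Finally, each entry $x$ of $\X_D$ satisfies $\mathrm{Var}(x)\le\mathbb E[x^2]\le\mathbb E[R^2]$.
\end{proof}

\end{document}
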